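\documentclass{amsart}
\usepackage{fullpage}

\newcommand{\Div}{\operatorname{div}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cL}{\mathcal{L}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{The generator of a bi-stochastic kernel: a commutator proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
How much must be known about the normalization of a bi-stochastic kernel in
order to find the generator of the associated diffusion? We show that $L^2$
convergence of the normalization and of one directional derivative is enough,
and that both follow from one elementary inequality. This gives a short proof of
the theorem of Marshall and Coifman on compact manifolds with or without
boundary, both for a single measure and with a reference measure. The proof uses
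no asymptotic expansion of the kernel, and it treats the interior and the
boundary at once.
\end{abstract}
\maketitle

\section{Introduction}
\subsection{Introduction}

Diffusion methods in data analysis recover a differential operator on a manifold
from a suitably normalized kernel \cite{CoifmanLafon}. One way to normalize a
positive symmetric kernel $k$ on a measure space $(X,d\hat\mu)$ is to find a
positive function $d$ such that
$$
\int_X \frac{k(x,y)}{d(x)d(y)}\, d\hat\mu(y) = 1
\quad \text{for all} \quad x \in X.
$$
The kernel $k(x,y)/(d(x)d(y))$ is then called bi-stochastic. Marshall and
Coifman \cite{MarshallCoifman} identified the infinitesimal generator which
results as the bandwidth of the kernel tends to zero. The difficulty is that $d$
is defined implicitly and changes with the bandwidth.

Our proof rests on the following observation. To evaluate the generator on a
function $f$, the normalization need only be differentiated along
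$V = \nabla f$. The Neumann condition says that $V$ is tangent to the boundary,
so integration by parts along $V$ produces no boundary terms, and $V$ almost
commutes with the kernel. We can therefore differentiate the bi-stochastic
equation along $V$ and solve for the derivative.

Section \ref{main} states the two theorems and discusses earlier work. Sections
\ref{proof1} and \ref{proof2} prove them for kernels whose profile decays
together with its derivative, such as the Gaussian. Section \ref{rough} shows
that the decay of the derivative can be dropped.

\section{Main Results} \label{main}
\subsection{Single measure}

Let $X$ be a compact smooth $n$-dimensional Riemannian manifold, possibly with
boundary, isometrically embedded in a Euclidean space with norm $|\cdot|$. We
write $dx$ for its volume measure and $\Delta = -\Div\nabla$. A function $\phi$
on $[0,\infty)$ has \emph{exponential decay} if $|\phi(s)| \le Ce^{-c\sqrt{s}}$
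for some $c,C>0$; this includes decay like $e^{-cs}$. Fix a smooth positive
function $h$ of exponential decay, and put
$$
k_\varepsilon(x,y) = h\left(\frac{|x-y|^2}{\varepsilon}\right), \qquad
m_0 = \int_{\mathbb{R}^n} h(|t|^2)\,dt, \qquad
m_2 = \int_{\mathbb{R}^n} t_1^2\, h(|t|^2)\,dt.
$$
(In \cite{MarshallCoifman} one letter serves for the ambient and the intrinsic
dimension; the moments must be taken in the latter.) Given a positive density
$q$ and a positive weight $w$ in $C^1(X)$, let $d\hat\mu = (q/w)\,dx$ and
$$
B_\varepsilon f(x) = \int_X \frac{k_\varepsilon(x,y)}{d(x)d(y)} f(y)\,
d\hat\mu(y),
$$
where the positive continuous function $d$ is chosen so that
$B_\varepsilon 1 = 1$. For positive $g \in C^1(X)$ define
$$
\cL_g f = \Delta f - 2\,\frac{\nabla g \cdot \nabla f}{g},
\quad \text{so that} \quad
\cL_g f = \frac{\Delta(fg)}{g} - \frac{\Delta g}{g} f
\quad \text{if } g \in C^2(X).
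$$
A \emph{Neumann function} is a smooth function on $X$ whose normal derivative
vanishes on $\partial X$. Every element of $E_k$, the span of the first $k$
Neumann eigenfunctions of $\Delta$, is such a function. Thus the following
statement contains \cite[Theorem 1]{MarshallCoifman}, where $f \in E_k$ and
$q,w \in C^3(X)$.

\begin{theorem} \label{thm1}
For every Neumann function $f$,
$$
\frac{I - B_\varepsilon}{\varepsilon} f \to \frac{m_2}{2m_0}\,
\cL_{(q/w)^{1/2}} f
\quad \text{in $L^2$ norm as} \quad \varepsilon \to 0.
$$
\end{theorem}

\noindent The proof also allows the weight to be a density estimate, which
removes $q$ from the limit.

\begin{corollary} \label{cor1}
If $h(s) = e^{-s}$ and $w(x) = \int_X k_\varepsilon(x,y)q(y)\,dy$, then
$\varepsilon^{-1}(I - B_\varepsilon)f \to \frac14 \Delta f$ in $L^2$ norm for
every Neumann function $f$.
\end{corollary}

\subsection{Connection to earlier work}

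The argument in \cite{MarshallCoifman} divides $X$ into an interior region and a
boundary strip, and uses a different kernel expansion from
\cite{CoifmanLafon,Lafon} on each. The expansions are applied to $q/(dw)$, so
their remainders involve derivatives of a function that depends on
$\varepsilon$. Uniform bounds for these derivatives are not proved there, and
they fail at the boundary, see Remark \ref{layer}.

Several later papers do control the normalization. For the Gaussian kernel,
Wormell and Reich \cite{WormellReich} treat flat tori, while Cheng and Landa
\cite{ChengLanda,LandaCheng} treat closed manifolds with $C^6$ densities, using
positive definiteness and an approximate normalization built from the kernel
expansion. Agarwal, Harchaoui, Mulcahy, and Pal \cite{AHMP} prove $L^2$
convergence of the generator, and of the logarithmic gradient of the
normalization, for the Gaussian kernel on Euclidean space by stochastic
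calculus. Mulcahy and Pal \cite{MulcahyPal} extend this to heat kernels on
manifolds without boundary. Kohli et al.\ \cite{Kohli} study the Gaussian
normalization and its derivatives near a boundary, again through expansions.
Several of these papers obtain rates or finite sample bounds, which we do not
pursue. The proof below needs no expansion, positive definiteness, or
probability.

Its ingredients have the following origins. Lemma \ref{friedrichs} is a version
of the commutator lemma of Friedrichs \cite{Friedrichs}, see also
\cite{DiPernaLions}; its use in directions tangent to a boundary is classical
\cite{LaxPhillips}. Proposition \ref{scaling}(i) sharpens a weak type bound
obtained by a covering argument in \cite{LandaCheng}, and its last step is the
observation in \cite[Lemma 3.4]{ChengLanda}. Proposition \ref{scaling}(ii) plays
the role of the comparison lemma \cite[Lemma 3.3]{ChengLanda}, with positive
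definiteness replaced by the quadratic form of the signless Laplacian of a graph
\cite{DesaiRao}. Linearizing the bi-stochastic equation at fixed $\varepsilon$
is standard, see for example \cite{Lavenant}. We prove each of these ingredients
in the form needed, and quote only the existence of $d$.

\subsection{Reference measure}

Given a second positive density $p$ and positive weight $v$ in $C^1(X)$, let
$$
C_\varepsilon f(x) = \int_X \frac{1}{d(x)d(y)} \left( \int_X
k_\varepsilon(x,r) k_\varepsilon(y,r) \frac{p(r)}{v(r)}\,dr \right) f(y)\,
d\hat\mu(y),
$$
where $d$ is now chosen so that $C_\varepsilon 1 = 1$. The next statement
contains \cite[Theorem 2]{MarshallCoifman}.

\begin{theorem} \label{thm2}
For every Neumann function $f$,
$$
\frac{I - C_\varepsilon}{\varepsilon} f \to \frac{m_2}{2m_0} \left(
\cL_{(qv/(wp))^{1/2}} f + \cL_{(qp/(wv))^{1/2}} f \right)
\quad \text{in $L^2$ norm as} \quad \varepsilon \to 0.
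$$
\end{theorem}

\noindent Since $\cL_g f$ is affine in $\log g$, this limit is twice the limit
in Theorem \ref{thm1}, whatever the reference measure.

\section{Proof of Theorem \ref{thm1}} \label{proof1}
\subsection{Notation}

Until Section \ref{rough} we assume that $h'$ also has exponential decay.
Multiplying $h$ by a constant, we arrange that $m_0 = 1$. Put
$\delta = \sqrt{\varepsilon} \le 1$ and $\rho = q/w$. Constants $c,C>0$ are
independent of $\varepsilon$ and may change from one occurrence to the next. The
norm of $L^2(X,dx)$, which is equivalent to that of $L^2(X,d\hat\mu)$, is
written $\|\cdot\|$, and arrows denote convergence in this norm as
$\varepsilon \to 0$. We use freely that $b_\varepsilon g_\varepsilon \to bg$ if
$b_\varepsilon \to b$, $g_\varepsilon \to g$, $|b_\varepsilon| \le C$, and $g$
is bounded.

We identify a kernel with its integral operator with respect to $dx$, and set
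$$
K_\phi(x,y) = \delta^{-n} \phi\left(\frac{|x-y|^2}{\varepsilon}\right),
\qquad K = K_h.
$$
A kernel $A$ depending on $\varepsilon$ is \emph{local} if
$|A(x,y)| \le C\delta^{-n} e^{-c|x-y|/\delta}$. It remains local when multiplied
by a positive power of $|x-y|/\delta$. For $x \in X$, the set
$\{y \in X : |x-y| < r\}$ has volume at most $Cr^n$, and at least $cr^n$ if
$r \le 1$. Summing over annuli of width $\delta$ gives
\begin{equation} \label{mass}
\int_X \delta^{-n} e^{-c|x-y|/\delta}\,dy \le C.
\end{equation}
Hence a local kernel is uniformly bounded on $L^\infty$ and, by Schur's test, on
$L^2$.

Fix a Neumann function $f$. Let $V = \nabla f$, and write
$Vg = V \cdot \nabla g$ and $[V,A] = VA - AV$. Subscripts, as in $V_x$ and
$V_y$, indicate the variable being differentiated. Since $V$ is tangent to
$\partial X$,
\begin{equation} \label{parts}
\int_X g_1\, Vg_2\,dx = -\int_X g_2 \Div(g_1 V)\,dx
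\quad \text{for all} \quad g_1,g_2 \in C^1(X).
\end{equation}

\subsection{The bi-stochastic equation} \label{equation}

For any continuous positive symmetric kernel on $X$, there is a continuous
positive $d$ which makes it bi-stochastic with respect to $d\hat\mu$
\cite{KnoppSinkhorn,BLN}. In terms of $u = \delta^{n/2}\rho/d$, which depends on
$\varepsilon$, the definitions become
\begin{equation} \label{sinkhorn}
u\,Ku = \rho, \qquad B_\varepsilon f = \frac{u}{\rho}\,K(fu).
\end{equation}
In particular $u = \rho/Ku \in C^1(X)$.

\subsection{Useful Lemmas}

\begin{lemma} \label{identity}
Let $A$ be local and $\alpha \in \mathbb{R}$. Suppose that for each interior
point $x$ the rescaled kernel $t \mapsto \delta^n A(x,\exp_x \delta t)$
converges pointwise on $T_xX$ to a function with integral $\alpha$. Then
$g_\varepsilon \to g$ implies $Ag_\varepsilon \to \alpha g$.
\end{lemma}

\begin{proof}
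Fix an interior point $x$. The integral of $A(x,\cdot)$ outside a small fixed
normal neighborhood of $x$ tends to zero. Inside it, substitute
$y = \exp_x \delta t$ and use dominated convergence. This shows that $A1(x)$
tends to $\alpha$, and since $|A1| \le C$, also $A1 \to \alpha$ in $L^2$. For
Lipschitz $g$ we have $|Ag - g\,A1| \le C\delta$, so $Ag \to \alpha g$. The
lemma follows because Lipschitz functions are dense and $A$ is uniformly
bounded on $L^2$.
\end{proof}

\noindent Since $(\exp_x \delta t - x)/\delta$ tends to $t$, the lemma applies
to $K_\phi$, with $\alpha = \int_{\mathbb{R}^n} \phi(|t|^2)\,dt$, for any
continuous $\phi$ of exponential decay. In particular $Kg_\varepsilon \to g$.

\begin{lemma} \label{friedrichs}
Let $\phi \in C^1$, and suppose that $\phi$ and $\phi'$ have exponential decay.
If $g_\varepsilon \in C^1(X)$ converges in $L^2$, then
$[V,K_\phi]g_\varepsilon \to 0$.
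\end{lemma}

\begin{proof}
By \eqref{parts}, the commutator has the kernel
$$
(V_x + V_y)K_\phi + K_\phi \Div V(y)
= 2K_{\phi'}\,\frac{(y-x)\cdot(V(y)-V(x))}{\varepsilon} + K_\phi \Div V(y),
$$
which is local because $V$ is Lipschitz. If $M : T_xX \to T_xX$ is the covariant
derivative of $V$ at $x$, then the rescaled kernel converges to
$$
2\phi'(|t|^2)\, t \cdot Mt + \phi(|t|^2) \tr M
= \Div_t \left( \phi(|t|^2) Mt \right).
$$
This function has integral zero, so Lemma \ref{identity} applies with
$\alpha = 0$.
\end{proof}

\subsection{Intermediate results}

Proposition \ref{generator} reduces the theorem to the convergence of $u$ and
$Vu$, and Proposition \ref{scaling} provides the inequality from which both will
follow. Define
$$
Dg = \frac{f\,Kg - K(fg)}{\varepsilon}.
$$

\begin{proposition} \label{generator}
Let $g_\varepsilon, g \in C^1(X)$ with $g>0$. If $g_\varepsilon \to g$ and
$Vg_\varepsilon \to Vg$, then $Dg_\varepsilon \to \frac{m_2}{2}\, g\, \cL_g f$.
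\end{proposition}

\begin{proof}
We start from the trapezoid rule
$$
f(y) - f(x) = \tfrac12 (V(x) + V(y)) \cdot (y-x) + \mathcal{O}(|x-y|^3).
$$
Indeed, the remainder is smooth and antisymmetric on $X \times X$, and its
differential vanishes on the diagonal. In a convex chart, its restriction to the
segment from $(y,x)$ to $(x,y)$ is thus odd about the midpoint, with zero
derivative there, so it is of third order.

Let $H(s) = \frac12 \int_s^\infty h$. Both $H$ and $H' = -h/2$ have exponential
decay, and integration by parts in $t_1$ gives
$\int_{\mathbb{R}^n} H(|t|^2)\,dt = m_2$. By the chain rule,
$$
(V_x - V_y)K_H = K\, \frac{(V(x)+V(y)) \cdot (y-x)}{\varepsilon}.
$$
Hence the kernel of $-D$ equals $\frac12 (V_x - V_y)K_H$ plus $\delta$ times a
local kernel. By \eqref{parts}, up to an error of norm $\mathcal{O}(\delta)$,
$$
-Dg_\varepsilon = \tfrac12 VK_H g_\varepsilon
+ \tfrac12 K_H \Div(g_\varepsilon V)
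= K_H \left( Vg_\varepsilon - \tfrac12 g_\varepsilon \Delta f \right)
+ \tfrac12 [V,K_H] g_\varepsilon.
$$
By Lemmas \ref{identity} and \ref{friedrichs} this converges to
$m_2 (Vg - \frac12 g \Delta f) = -\frac{m_2}{2}\, g\, \cL_g f$.
\end{proof}

\begin{proposition} \label{scaling}
Let $S$ be a positive symmetric local kernel such that
$S(x,y) \ge c\delta^{-n}$ for $|x-y| \le 2\delta$.
\begin{enumerate}
\item[(i)] If $u$ is positive and continuous and $c \le u\,Su \le C$, then
$c \le u \le C$.
\item[(ii)] If $b$ is a function with $c \le b \le C$, then
$\|z\| \le C\,\| b\,Sz + z\,Sb \|$ for all $z \in L^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Partition $X$ into the Voronoi cells $Q$ of a maximal $\delta$-separated subset.
Each cell has diameter at most $2\delta$ and volume $|Q|$ comparable to
$\delta^n$. Thus $S \ge c/|Q|$ on $Q \times Q$.

(i) For each cell,
$$
\frac{c}{|Q|} \left( \int_Q u \right)^2 \le \int_Q u\,Su \le C|Q|,
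$$
so the average of $u$ over $Q$ is at most $C$. The function
$e^{-c|x-y|/\delta}$ varies by a bounded factor as $y$ ranges over a cell, so
\eqref{mass} gives $Su \le C$. It follows in turn that $u \ge c$, that
$Su \ge c$, and that $u \le C$.

(ii) Let $g = z/b$. By the symmetry of $S$,
\begin{align*}
\int_X g\,(b\,Sz + z\,Sb)\,dx
&= \frac12 \iint_{X \times X} S(x,y)\,b(x)b(y)\,(g(x)+g(y))^2\,dx\,dy \\
&\ge \sum_Q \frac{c}{|Q|} \iint_{Q \times Q} (g(x)+g(y))^2\,dx\,dy
\ \ge\ 2c\,\|g\|^2,
\end{align*}
since the integral over $Q \times Q$ equals $2|Q|\int_Q g^2 + 2(\int_Q g)^2$.
Now apply the Cauchy--Schwarz inequality to the left side.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}

\begin{proof}[Proof of Theorem \ref{thm1}]
Proposition \ref{scaling} applies to $S = K$, so $c \le u \le C$. Let
$a = \rho^{1/2}$. By \eqref{sinkhorn} and Lemma \ref{identity},
\begin{equation} \label{difference}
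(u+a)\,K(u-a) + (u-a)\,K(u+a) = 2(\rho - a\,Ka) \to 0,
\end{equation}
and Proposition \ref{scaling}(ii) gives $u \to a$. Next, apply $V$ to the
equation $u\,Ku = \rho$. In terms of $z = Vu - Va$, the result is
\begin{equation} \label{derivative}
u\,Kz + z\,Ku = V\rho - u\,K(Va) - (Va)\,Ku - u\,[V,K]u.
\end{equation}
By Lemmas \ref{identity} and \ref{friedrichs}, the right side converges to
$V\rho - 2a\,Va = 0$, and Proposition \ref{scaling}(ii) gives $Vu \to Va$.
Finally, by \eqref{sinkhorn} and Proposition \ref{generator},
\[
\frac{I - B_\varepsilon}{\varepsilon} f = \frac{u}{\rho}\,Du
\to \frac{m_2}{2}\,\frac{a^2}{\rho}\,\cL_a f = \frac{m_2}{2}\,\cL_a f. \qedhere
\]
\end{proof}

\begin{remark} \label{layer}
If $\partial X \ne \emptyset$, then $\|\nabla u\|_\infty$ tends to infinity.
Otherwise $u$ would converge uniformly to $a$ along a sequence of values of
$\varepsilon$. At a boundary point $K1$ tends to $1/2$, so \eqref{sinkhorn}
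would give $a^2/2 = \rho$ there, which is false. This is the reason for
differentiating only along $V$.
\end{remark}

\subsection{Proof of Corollary \ref{cor1}}

\begin{proof}[Proof of Corollary \ref{cor1}]
A constant factor in $w$ does not change $B_\varepsilon$, so we may take
$\rho = q/Kq$. We have $c \le Kq \le C$, and Lemmas \ref{identity} and
\ref{friedrichs} give $Kq \to q$ and $VKq \to Vq$. Hence $c \le \rho \le C$,
$\rho \to 1$, and $V\rho \to 0$. The preceding proof now applies with $a = 1$,
and $m_2/(2m_0) = 1/4$ for the Gaussian.
\end{proof}

\section{Proof of Theorem \ref{thm2}} \label{proof2}
\subsection{Notation}

Let $\sigma = p/v$ and $T = K\sigma K$, where $\sigma$ acts by multiplication,
so that $T(x,y) = \int_X K(x,r)\sigma(r)K(r,y)\,dr$. With $u = \delta^n \rho/d$
we have
$$
u\,Tu = \rho, \qquad C_\varepsilon f = \frac{u}{\rho}\,T(fu),
$$
and again $u \in C^1(X)$. Put $a = (\rho/\sigma)^{1/2}$.

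\subsection{Proof of Theorem \ref{thm2}}

\begin{proof}[Proof of Theorem \ref{thm2}]
The kernel $T$ is positive and symmetric, and it is local by the triangle
inequality and \eqref{mass}. Integrating only over $|r-x| < \delta$ shows that
$T(x,y) \ge c\delta^{-n}$ for $|x-y| \le 2\delta$. Thus Proposition
\ref{scaling} applies to $T$. The identities \eqref{difference} and
\eqref{derivative} hold with $T$ in place of $K$. Since $Ta \to \sigma a$, the
first gives $u \to a$. From
\begin{equation} \label{leibniz}
[V,T] = [V,K]\sigma K + K(V\sigma)K + K\sigma[V,K]
\end{equation}
and the two lemmas we obtain $[V,T]u \to a\,V\sigma$. The right side of the
second identity therefore converges to
$V\rho - 2\sigma a\,Va - a^2\,V\sigma = 0$, and so $Vu \to Va$.

By the two lemmas again, $\sigma Ku \to \sigma a$ and
$V(\sigma Ku) \to V(\sigma a)$. Applying Proposition \ref{generator} to $u$ and
to $\sigma Ku$ yields
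$$
\frac{I - C_\varepsilon}{\varepsilon} f
= \frac{u}{\rho} \big( K(\sigma\,Du) + D(\sigma\,Ku) \big)
\to \frac{m_2}{2} \left( \cL_a f + \cL_{\sigma a} f \right).
$$
This is the assertion, since $a^2 = qv/(wp)$ and $(\sigma a)^2 = qp/(wv)$.
\end{proof}

\section{Profiles whose derivative does not decay} \label{rough}

The decay of $h'$ was used only to show that $[V,K]g_\varepsilon \to 0$ for
$g_\varepsilon = u$ and, in Theorem \ref{thm2}, for
$g_\varepsilon = \sigma Ku$. It was not needed for the $L^2$ convergence of
these functions, nor for Proposition \ref{generator}. We now remove the
assumption by a truncation and one more integration by parts. Throughout,
$\varepsilon$ is small, and $S$ stands for $K$ or $T$ according to the theorem.

\subsection{Truncation}

The vector $\xi = \frac12 \nabla_y |x-y|^2$ is the projection of $y-x$ onto
$T_yX$, so there is $R>0$ with $|\xi| \ge |x-y|/2$ for $|x-y| \le 2R$. Let
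$0 \le \chi \le 1$ be a fixed smooth function of $|x-y|^2$ which equals $1$ near
the diagonal and vanishes for $|x-y| \ge R$. The positive local kernel
$\tilde K = \chi K + e^{-1/\varepsilon}$ satisfies
$|\tilde K - K| \le C\varepsilon^2$. Form $\tilde S$ from $\tilde K$, and let
$\tilde u\,\tilde S \tilde u = \rho$ as in Section \ref{equation}. Proposition
\ref{scaling}(i) bounds $u$ and $\tilde u$ above and below. Since
$$
(u+\tilde u)\,S(u-\tilde u) + (u-\tilde u)\,S(u+\tilde u)
= 2\tilde u\,(\tilde S - S)\tilde u,
$$
part (ii) gives $\|u - \tilde u\| \le C\varepsilon^2$, and hence
$\|u\,S(fu) - \tilde u\,\tilde S(f\tilde u)\| \le C\varepsilon^2$. It is
therefore enough to prove the theorems for $\tilde K$, which inherits from $K$
the conclusions of Lemma \ref{identity} and Proposition \ref{generator}.

\subsection{A commutator bound}

Put $N(g) = \|g\|_\infty + \delta\|\nabla g\|$, and let $\mathbf{n}$ be the
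outward unit normal of $\partial X$. Boundary terms are zero if
$\partial X = \emptyset$.

\begin{lemma} \label{bound}
Let $Z$ be a smooth vector field on $X$, and let $A = \chi K_\phi$, where
$\phi \in C^1$ and $|\phi(s)| \le \eta e^{-c\sqrt{s}}$. Then for $g \in C^1(X)$
$$
\|[Z,A]g\| \le C\eta \left( N(g) + \delta^{-1} \|g\|_\infty
\max_{\partial X} |Z \cdot \mathbf{n}| \right),
$$
where $C$ depends on $\phi$ only through $c$.
\end{lemma}

\begin{proof}
For $0 < |x-y| < 2R$ let $Y = \big((y-x) \cdot (Z(y)-Z(x))\big)\,\xi/|\xi|^2$,
and let $Y = 0$ for $y = x$. The scalar product is $\mathcal{O}(|x-y|^2)$, with
gradient $\mathcal{O}(|x-y|)$. Hence $|Y| \le C|x-y|$ and $|\nabla_y Y| \le C$.
By construction $Z_x + Z_y$ and $Y \cdot \nabla_y$ agree on functions of
$|x-y|^2$, so $Z_x A = (Y - Z(y)) \cdot \nabla_y A$. The divergence theorem in
$y$ gives
$$
[Z,A]g(x) = \int_X A \left( g \Div_y(Z - Y) - Y \cdot \nabla g \right)
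- \int_{\partial X} A\,g\,(Z - Y) \cdot \mathbf{n}.
$$
The first term has norm at most $C\eta N(g)$ by Schur's test. For the second,
use $\int_{\partial X} |A| \le C\eta/\delta$ and
$\int_{\partial X} |A|\,|x-y| \le C\eta$, which follow as in \eqref{mass}
because $\partial X$ has dimension $n-1$.
\end{proof}

\subsection{Completion of the proofs}

The commutator of $Z$ with the constant kernel $e^{-1/\varepsilon}$, applied to
$g$, has norm at most $C\delta N(g)$. Together with Lemma \ref{bound} this gives
\begin{equation} \label{crude}
\delta\,\|[Z,\tilde K]g\| \le C \left( \|g\|_\infty + \delta N(g) \right).
\end{equation}
Let $Z$ range over the gradients on $X$ of the ambient coordinate functions, so
that $\sum_Z (Zg)^2 = |\nabla g|^2$. Then \eqref{crude} shows that
$N(\tilde K g) \le CN(g)$. By the product rule \eqref{leibniz}, it follows that
\eqref{crude} also holds for $\tilde S$. Now apply Proposition
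\ref{scaling}(ii) to
$$
\tilde u\,\tilde S(Z\tilde u) + (Z\tilde u)\,\tilde S\tilde u
= Z\rho - \tilde u\,[Z,\tilde S]\tilde u.
$$
We obtain $N(\tilde u) \le C + C\delta N(\tilde u)$, where $N(\tilde u)$ is
finite because $\tilde u \in C^1(X)$. Thus $N(g_\varepsilon) \le C$ both for
$g_\varepsilon = \tilde u$ and for $g_\varepsilon = \sigma \tilde K \tilde u$.

Given $\eta>0$, write $h = h_1 + h_2$, where $h_1$ is smooth with compact
support and $|h_2(s)| \le \eta e^{-c\sqrt{s}}$, with $c$ equal to half the decay
rate of $h$. For small $\varepsilon$ we have
$\tilde K = K_{h_1} + \chi K_{h_2} + e^{-1/\varepsilon}$. Lemma
\ref{friedrichs} for the first term and Lemma \ref{bound} for the second, with
$V \cdot \mathbf{n} = 0$, give
$$
\limsup_{\varepsilon \to 0} \|[V,\tilde K]g_\varepsilon\| \le C\eta.
$$
Since $\eta$ is arbitrary, $[V,\tilde K]g_\varepsilon \to 0$. This proves
Theorems \ref{thm1} and \ref{thm2} for every smooth positive $h$ of exponential
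decay. \qed

\end{document}
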